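# The Price of Unknown Control Authority in the Adaptive Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the regret of adaptive Linear Quadratic (LQ) control must grow with the optimal average cost $J_*$, when the dimensions and a norm bound on the dynamics are fixed and no stabilizing controller is given. We first consider a scalar unstable system whose only unknown is the size of its input gain, and let $J_{\max}$ be the largest optimal cost among the candidates. For every controller there is a gain on which, with probability above one half, the regret after $O(\log J_{\max})$ steps is at least $J_*\exp(\Omega(\sqrt{\log J_{\max}}))$.

We then give an optimistic controller, not computationally efficient, for any bounded set of stabilizable systems with sub-Gaussian noise of identity covariance. It needs neither a contraction assumption nor a bound on $J_*$. When the optimal closed loops have spectral radius bounded away from one, its regret is at most $(1+J_*)\big(\tilde O(\sqrt T)+\exp(O(\sqrt{\log((1+J_*)T/\delta)}))\big)$ with probability $1-\delta$. Under this condition, the square root in the exponent is therefore optimal in every fixed dimension.

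## 1. Introduction

A controller that learns an LQ system while operating it pays more than one that knows the dynamics. Abbasi-Yadkori and Szepesvári (2011) proved that the excess is $\tilde O(\sqrt T)$, even without an initial stabilizing controller. Their bound hides a problem dependent constant. They control it by assuming that all candidate models have contractive optimal closed loops and uniformly bounded optimal gains. The second condition has real content: the systems $x_{t+1}=2x_t+bu_t+w_{t+1}$ with $0<b\le1$ are bounded and controllable, yet their optimal costs are of order $b^{-2}$.

In this paper we determine how small the hidden constant can be in terms of $J_*$. One might hope that, for well-damped optimal closed loops, it is $J_*$ up to logarithmic factors. We show that this is false, and that the missing factor is $\exp(\Theta(\sqrt{\log J_*}))$ in the worst case. The controller has to search for the scale at which its inputs begin to act. A slow search lets the unstable mode grow, while a fast search overshoots.

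Most later regret bounds start from a stabilizing controller or an identification phase (Cohen et al., 2019; Mania et al., 2019; Simchowitz and Foster, 2020; Faradonbeh et al., 2021). For example, after such a phase Abeille and Lazaric (2020) obtain a bound polynomial in a known upper bound on $J_*$. Chen and Hazan (2021) and Lale et al. (2022) start from scratch, but take a controllability or stabilizability margin as input. To our knowledge, no earlier bound that includes the cost of stabilization is nearly linear in $J_*$.

Known lower bounds describe other obstacles. Simchowitz and Foster (2020) and Cassel et al. (2020) show that $\sqrt T$ is necessary. Ziemann and Sandberg (2022) and Tsiamis et al. (2022) show that its coefficient is large for poorly controllable systems. These arguments compare nearby models, whereas ours ranges over many scales. The exponential bound of Chen and Hazan (2021) uses $B=I$ and a growing dimension.

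Unknown input gains have been studied since Nussbaum (1983). The closest result we know is due to Carruth (2023). For a scalar integrator with arbitrary unknown gain and a fixed horizon, he obtains an expected cost within a constant factor of the optimum. Our lower bound shows what changes for a strictly unstable system when the horizon is allowed to grow.

Several of our tools are borrowed. The confidence sets and the determinant rule come from Abbasi-Yadkori and Szepesvári (2011), who build on Campi and Kumar (1998). A minimum episode length was used by Lale et al. (2022), and block small-ball arguments by Simchowitz et al. (2018). Log-uniform priors and randomly shifted geometric sequences are familiar from online search (Kao et al., 1996). The main new step in the upper bound is Lemma 10, which bounds the cost-to-go of the current state under *every* plausible model.

## 2. Notation and conventions

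The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, and the $\ell^2$ norm of a sequence. We write $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_P^2=x^\top Px$, and $\rho(X)$ for the spectral radius. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$. The letter $C$ denotes a constant that depends only on $n,d,S,L,Q,R$, defined below. Its value may change between occurrences.

## 3. The Linear Quadratic Problem

The state $x_t\in\mathbb R^n$ starts at $x_0=0$. With $u_t\in\mathbb R^d$, $z_t=(x_t,u_t)$ and $\Theta_*=(A_*,B_*)$,
$$x_{t+1}=\Theta_*z_t+w_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$
The matrices $Q,R\succ0$ are known. For a sequence $\zeta$ of state-input pairs, $\|\zeta\|_c^2$ is its total cost.

For a stabilizable $\Theta=(A,B)$, let $P(\Theta)$ be the stabilizing Riccati solution, $K(\Theta)$ the optimal gain, and $F(\Theta)=A+BK(\Theta)$. We use three standard facts (Bertsekas, 2001):

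- $P=Q+K^\top RK+F^\top PF$.
- The least total cost of a noiseless trajectory from $x$ is $\|x\|_P^2$.
- The optimal average cost is $J(\Theta)=\operatorname{trace}P(\Theta)$.

With $J_*=J(\Theta_*)$, the regret is $R(T)=\sum_{t=0}^T(c_t-J_*)$.

### 3.1. Assumptions

**Assumption A1** The process $(z_t)$ is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_t$, the noise $w_{t+1}$ has mean zero, covariance $I$, and $L$-sub-Gaussian coordinates. The constant $L$ is known.

**Assumption A2** The parameter $\Theta_*$ lies in a known set $\mathcal S$ of stabilizable pairs with $\|\Theta\|_F\le S$.

Abbasi-Yadkori and Szepesvári (2011) also require controllability, $\sup_{\mathcal S}\|F(\Theta)\|<1$ and $\sup_{\mathcal S}\|K(\Theta)\|<\infty$. Our upper bound uses none of these, while our scalar lower bound satisfies all of them.

### 3.2. Parameter estimation

Let $V_t=I+\sum_{s<t}z_sz_s^\top$ and $\hat\Theta_t=\big(\sum_{s<t}x_{s+1}z_s^\top\big)V_t^{-1}$. Define
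$$\beta_t=\Big(nL\sqrt{2\log\big(4\det(V_t)^{1/2}/\delta\big)}+S\Big)^2,\qquad \mathcal C_t=\big\{\Theta:\|(\Theta-\hat\Theta_t)V_t^{1/2}\|_F^2\le\beta_t\big\}.$$

**Theorem 1** (Abbasi-Yadkori and Szepesvári, 2011, Theorem 1) *Under A1 and A2, with probability at least $1-\delta/4$, we have $\Theta_*\in\mathcal C_t$ for all $t$.*

### 3.3. A family of hard systems

Fix $n\ge1$ and $a\ge2$. Take $d=1$, $Q=I$, $R=1$ and independent standard Gaussian noise. Writing $x^{(n+1)}_t=u_t$, define $\Theta_b$ by
$$x^{(1)}_{t+1}=ax^{(1)}_t+bx^{(2)}_t+w^{(1)}_{t+1},\qquad x^{(i)}_{t+1}=x^{(i+1)}_t+w^{(i)}_{t+1}\quad(2\le i\le n).$$
For $n=1$ this is $x_{t+1}=ax_t+bu_t+w_{t+1}$. For larger $n$, the input passes through a delay line. Appendix B shows that for $0<b\le1$ the pair $\Theta_b$ is controllable and
$$3b^{-2}\le J(\Theta_b)\le C_{n,a}b^{-2},\qquad \rho(F(\Theta_b))\le1/a.\tag{1}$$

### 3.4. The design of the controller

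The controller works in episodes and uses the threshold
$$r_t=\exp\big(\sqrt{D_t}\big),\qquad D_t=D_\circ+\log\big(T\det(V_t)/\delta\big).$$
Here $D_\circ\ge1$ is a large constant, depending only on $n,d,S,L$, that is fixed in Lemma 8.

> **Algorithm 1.** At the start time $s$ of an episode:
>
> 1. Choose $\tilde\Theta\in\mathcal C_s\cap\mathcal S$ with $J(\tilde\Theta)\le\inf_{\mathcal C_s\cap\mathcal S}J+T^{-1/2}$. If the intersection is empty, choose any element of $\mathcal S$. Let $P,K,F$ be the matrices of $\tilde\Theta$, and put $G=V_s^{-1/2}\binom{I}{K}$.
> 2. *Probing episode.* Suppose that $\|GF^ky\|>r_s$ for some $k<n$ and some $y\in\{x_s,x_s+\mathbf e_1,\dots,x_s+\mathbf e_n\}$. Then play $u_{s+j}=KF^jy$ for $j=0,\dots,n-1$, and start a new episode.
> 3. *Feedback episode.* Otherwise, let $\sigma=\min\{k\ge0:\|F^kx_s\|_P\le1\}$ and play $u_t=Kx_t$. Start a new episode at the first $t$ at which either
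>    - (i) $\det V_t>r_s\det V_s$, or
>    - (ii) $t-s>\sigma$ and $\det V_t>2\det V_s$.

Thus a model whose predictions lead far outside the data is tested in open loop before its gain is used for feedback.

## 4. Analysis

Our main result is the following lower bound. The term $o(1)$ refers to $\Lambda\to\infty$ with $n,a,p$ fixed, uniformly over controllers.

**Theorem 2** *Consider the systems of Section 3.3. Let $0<p<1$ and $g=\exp\big(\sqrt{p\,n\Lambda\log a}\big)$. For every controller, possibly randomized and knowing $n,a,p,\Lambda$, there is $b\in[e^{-\Lambda},1]$ such that on $\Theta_b$, with probability at least $1-p-o(1)$,*
$$R(T)\ge g^2J_*\qquad\text{for all }2\Lambda\le T\le g^2 .$$

On this family, the logarithms of all optimal costs and gains are $O(\Lambda)$. Hence the constant in a $\tilde O(\sqrt T)$ bound valid for all $T$ cannot be $J_*$ times a polylogarithmic function of these quantities.

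For the upper bound, put
$$\bar J=1+J_*,\qquad \ell=\log(3\bar JT/\delta),\qquad \bar{\mathcal S}=\{\Theta\in\mathcal S:J(\Theta)\le\bar J\},$$
$$\tau=\max\Big\{2,\ \sup_{\Theta\in\bar{\mathcal S}}\frac1{1-\rho(F(\Theta))}\Big\}.$$
The algorithm knows neither $\bar J$ nor $\tau$.

**Theorem 3** *Under A1 and A2, for every $T\ge1$ and $0<\delta<1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$R(T)\le C\ell^2\bar J\sqrt{\tau T}+\tau\bar J\exp\big(C\sqrt\ell\big).$$
*Moreover, $\tau\le C\bar J$ always holds.*

**Corollary 4** *Fix $n$, $d$, $S\ge\sqrt{n+4}$ and $\rho_0\in[1/2,1)$. Take identity cost matrices and standard Gaussian noise. Let $\mathcal S$ consist of all stabilizable pairs with $\|\Theta\|_F\le S$ and $\rho(F(\Theta))\le\rho_0$. Define*
$$\mathfrak M=\inf_{\text{controllers}}\ \sup_{\Theta_*\in\mathcal S,\ J_*\le J_{\max}}\operatorname{median}\big(R(T)/J_*\big).$$
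*If $J_{\max}$ is large and $\log J_{\max}\le T\le\exp(\frac12\sqrt{\log J_{\max}})$, then*
$$\tfrac12\sqrt{n\log J_{\max}}\ \le\ \log\mathfrak M\ \le\ C\sqrt{\log J_{\max}}.$$

**Remark 5** Even without a bound on the spectral radius, Theorem 3 gives $R(T)\le C\ell^2\bar J^{3/2}\sqrt T+\bar J^2e^{C\sqrt\ell}$. The powers of $\bar J$ do not depend on the dimension. We do not claim that the dependence on $\tau$, or that of $C$ on $n,d,S$, is optimal.

### 4.1. The lower bound

**Proof of Theorem 2** Let $H=\Lambda g$, and let $k$ be the least integer with $a^{kn-2}\ge\Lambda H$. Then
$$k=(1+o(1))\frac{\log g}{n\log a}=O(\sqrt\Lambda).$$
Write $\mathbb P_b$ for the law of the trajectory under $\Theta_b$, including $b=0$. Put $\xi_t=x^{(1)}_t$, $t_0=kn-1$, $U_0=0$ and $U_j=\max_{t<jn}|u_t|$.

*Step 1: the inputs miss many scales.* Let $N_b$ be the event that $1/\Lambda<bU_j<H$ for some $j\le k$. For a fixed trajectory, the values of $\log(1/b)$ for which $N_b$ occurs have Lebesgue measure at most $k\log(\Lambda H)=(p+o(1))\Lambda$. Averaging over $\log(1/b)\in[\log\Lambda,\Lambda]$ yields a value $b\in[e^{-\Lambda},1/\Lambda]$ with $\mathbb P_0(N_b)\le p+o(1)$. Fix this $b$.

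Let $j_b$ be the first $j\le k$ with $bU_j>1/\Lambda$, or $k$ if there is none. Define
$$E_1=\{bU_{j_b}\ge H\},\qquad E_2=\{bU_k\le1/\Lambda,\ |\xi_{t_0}|\ge3H\}.$$
Under $\mathbb P_0$, the variable $\xi_{t_0}$ is Gaussian with standard deviation at least $\Lambda H$. So $\mathbb P_0(|\xi_{t_0}|<3H)\le3/\Lambda$. Outside this event and $N_b$, either $E_1$ or $E_2$ occurs. Hence $\mathbb P_0(E_1\cup E_2)\ge1-p-o(1)$.

*Step 2: change of measure.* Both events are determined by the states and inputs up to the stopping time $t_b=j_bn-1$. We have $x_t^{(2)}=u_{t-n+1}+\nu_t$, where $\nu_t$ is a sum of at most $n-1$ independent noise coordinates and inputs at negative times are zero.

For $t<t_b$, the index $t-n+1$ is smaller than $(j_b-1)n$. Therefore $b|u_{t-n+1}|\le1/\Lambda$. By the chain rule, the Kullback–Leibler divergence between the stopped histories under $\mathbb P_0$ and $\mathbb P_b$ is
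$$\tfrac12\,\mathbb E_0\sum_{t<t_b}b^2\big(x_t^{(2)}\big)^2\le kn\big(\Lambda^{-2}+nb^2\big)=o(1).$$
Pinsker's inequality gives $\mathbb P_b(E_1\cup E_2)\ge1-p-o(1)$.

*Step 3: both events are expensive.* With probability $1-o(1)$, we have $|w^{(1)}_t|\le H$ for all $t\le2\Lambda$. We claim that in this case each of $E_1,E_2$ implies
$$\sum_{t\le2\Lambda}c_t\ge H^2/b^2.\tag{2}$$
On $E_1$, a single input already costs this much.

On $E_2$, suppose that (2) fails. Then $b|x^{(2)}_t|<H$ for $t\le2\Lambda$, so $|\xi_{t+1}|-2H\ge2(|\xi_t|-2H)$ up to that time. It follows that $|\xi_t|\ge2^{t-t_0}H$ for $t_0\le t\le2\Lambda$. At $t=t_0+\lceil\Lambda/\log2\rceil\le2\Lambda$ this gives $|\xi_t|\ge H/b$, a contradiction.

By (1) and (2), $R(T)\ge(\Lambda^2g^2/C_{n,a}-T-1)J_*$ for $T\ge2\Lambda$. For large $\Lambda$ and $T\le g^2$, this is at least $g^2J_*$. ∎

For scalar systems, the relation between the exponent and the probability in Theorem 2 is exact.

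**Proposition 6** *Let $n=1$, with $p,g$ as in Theorem 2. There is a randomized controller such that for every $b\in[e^{-\Lambda},1]$, with probability at least $p-o(1)$, we have $R(T)\le g^{2+o(1)}J_*$ for all $T\le g^2$.*

**Proof** Let $k=\lceil\log g/\log a\rceil$ and $\Delta=\Lambda/k$. Draw $\theta$ uniformly from $[0,1)$. Play $u_t=\Lambda e^{(t+\theta)\Delta}$ until $x_{t+1}-ax_t\ge\Lambda/2$. Then set $\hat b=(x_{t+1}-ax_t)/u_t$ and use the feedback $u=-ax/\hat b$.

Let $t_*\le k$ be the first index at which the scheduled input satisfies $bu_t\ge\Lambda$. The variable $\log(bu_{t_*}/\Lambda)$ is uniform on $[0,\Delta)$, so $bu_{t_*}\le\Lambda g$ with probability at least $p$. Also, $|w_t|\le\sqrt\Lambda$ for all $t\le g^2+1$ with probability $1-o(1)$.

On these events, the search stops by time $t_*$, and $\hat b=(1+o(1))b$. Since $e^\Delta\ge2a$ for large $\Lambda$, the states during the search are $O(\Lambda g+a^k\sqrt\Lambda)=O(\Lambda g)$. Afterwards $|x_{t+1}|\le|x_t|/2+\sqrt\Lambda$. The total cost is thus $O(\Lambda^3g^2/b^2)$, and (1) finishes the proof. ∎

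### 4.2. Preliminaries for the upper bound

For a model with matrices $P,K,F$, the *response* to a sequence $v$ from $y_0$ is
$$y_{k+1}=Fy_k+v_k,\qquad\zeta_k=(y_k,Ky_k).$$
Unless stated otherwise, $y_0=0$. Appendix B proves that $\tau\le C\bar J$, together with the following facts. In (F2)–(F5), $\Theta=(A,B)\in\bar{\mathcal S}$ and $\Gamma=\sqrt{\tau\bar J\ell}$.

**(F1)** If $X$ is $n\times n$ and $\rho(X)\le\varrho\in[1/2,1]$, then $X^k=\sum_{i<n}\alpha_iX^i$ with $\sum_i|\alpha_i|\le C(k+1)^{n-1}\varrho^k$.

**(F2)** We have $\|Ax+Bu\|_P\le C(\|x\|_P+\|u\|)$. Also, $\|x\|+\|Kx\|\le C\|x\|_P$ and $\|x\|_P\le\sqrt{\bar J}\|x\|$.

**(F3)** We have $\|F^kx\|_P\le\min\{1,\,C\tau^ne^{-k/(2\tau)}\}\,\|x\|_P$.

**(F4)** The response to $v$ satisfies $\|\zeta\|_c\le C\Gamma\|v\|$ and $\sup_k\|y_k\|_P\le C\Gamma\|v\|$.

**(F5)** If $Z_k=(Y_k,U_k)$ and $Y_{k+1}=\Theta Z_k+v_k+o_k$ for all $k\ge0$, then
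$$\|Y_0\|_P\le\|Z\|_c+C\Gamma\|v\|+\sum_k\|o_k\|_P.$$

Let $\kappa\ge1$ be a constant to be chosen in Lemma 11. Until then, no constant $C$ depends on $\kappa$. Put
$$D=\kappa\ell,\qquad r=e^{\sqrt D},\qquad\beta=CD,\qquad M=\lceil C\beta r\rceil,\qquad W=C\sqrt{\log(3T/\delta)}.$$
Since $\beta_t\le CD_t$, we can arrange that $\beta\ge D$ and that $\beta_t\le\beta$ whenever $D_t\le D$. Each of $C,D,\beta,M,W$ is at most $r^C$.

For a feedback episode, let $\mathcal T_h$ be the matrix that maps $(v_k)_{k<h}$ to $(Gy_k)_{k<h}$, where $y$ is the response of the episode's model. Write $\phi_h(x)=(GF^kx)_{k<h}$ and $w_{t,h}=(w_{t+1},\dots,w_{t+h})$.

**Lemma 7** *There is an event $E$ of probability at least $1-\delta$ on which the following hold. In (b)–(e), $s$ is the start of any feedback episode and $s+h\le T$.*

*(a) $\Theta_*\in\mathcal C_t$ for all $t$, and $\|w_t\|\le W$ for $t\le T+1$.*

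*(b) Some sequence of length $h$ and norm at most $W$ has the same response at time $h$ as $w_{s,h}$.*

*(c) $|\langle\phi_h(x_s),\mathcal T_hw_{s,h}\rangle|\le W\|\mathcal T_h\|\,\|\phi_h(x_s)\|$.*

*(d) If $s+Mh\le T$, then more than $64\beta r$ indices $j<M$ satisfy*
$$\|\phi_h(x_{s+jh})+\mathcal T_hw_{s+jh,h}\|\ge\|\mathcal T_h\|/2.$$

*(e) The first $h$ steps of the response to $w_{s,h}$ cost at most $hJ(\tilde\Theta)+C\ell\Gamma\sqrt{h\bar J}$.*

The proof is in Appendix A. From now on we work on $E$.

We measure the state by its largest cost-to-go over the plausible models:
$$\mathcal K_t=\big\{\Theta\in\bar{\mathcal S}:\|(\Theta-\Theta_*)V_t^{1/2}\|_F\le2\sqrt\beta\big\},\qquad\Psi_t=\sup_{\Theta\in\mathcal K_t}\|x_t\|_{P(\Theta)}.$$
The sets $\mathcal K_t$ decrease and contain $\Theta_*$. If $D_s\le D$, the model chosen at time $s$ lies in $\mathcal K_s$, by optimism.

For $\Theta\in\mathcal K_{t+1}$, the inequality $z_tz_t^\top\preceq V_{t+1}$ gives $\|x_{t+1}-\Theta z_t\|\le W+2\sqrt\beta$. So (F2) yields
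$$\Psi_{t+1}\le C(\Psi_t+\|u_t\|)+\Gamma r^C.\tag{3}$$

### 4.3. Probing episodes

**Lemma 8** *If $D_\circ$ is large enough, every probing episode with $s+n\le T+1$ satisfies $\det V_{s+n}\ge r_s\det V_s$.*

**Proof** Let $\nu=\max_{k<n}\|V_s^{-1/2}z_{s+k}\|$ and $\eta_k=x_{s+k}-F^ky$. With $\tilde\Theta=(\tilde A,\tilde B)$, we have $\|\eta_0\|\le1$ and
$$\eta_{k+1}=\tilde A\eta_k+(\Theta_*-\tilde\Theta)z_{s+k}+w_{s+k+1}.$$
The middle term has norm at most $2\sqrt{\beta_s}\,\nu$. Since $\beta_s+W^2\le CD_s$, we get $\|\eta_k\|\le C\sqrt{D_s}(1+\nu)$ for $k<n$.

For the index $k$ that triggered the episode,
$$r_s<\|GF^ky\|=\big\|V_s^{-1/2}\big(z_{s+k}-(\eta_k,0)\big)\big\|\le C\sqrt{D_s}(1+\nu).$$
Therefore $\det V_{s+n}/\det V_s\ge1+\nu^2\ge r_s^2/(CD_s)$. This constant does not depend on $D_\circ$, so the ratio is at least $r_s$ when $D_\circ$ is large. ∎

### 4.4. Feedback episodes

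Consider a feedback episode that starts at $s$, with $D_s\le D$. Let $s+m\le T$ be a time belonging to it. Then $\det V_{s+m}\le r\det V_s$.

Let $\varepsilon_k=(\Theta_*-\tilde\Theta)z_{s+k}$ for $k<m$, so that
$$x_{s+k+1}=Fx_{s+k}+w_{s+k+1}+\varepsilon_k.$$
Since $\det(I+X)\ge1+\operatorname{trace}X$ for $X\succeq0$,
$$\sum_{k<m}\|Gx_{s+k}\|^2\le r,\qquad\|\varepsilon\|^2\le4\beta r.\tag{4}$$
We first extend (4) from the observed trajectory to the predictions of the model.

**Lemma 9** *With $N=(n+1)(m+1)$, we have $\|\mathcal T_N\|+\|\phi_N(x_s)\|\le r^C$.*

**Proof** For all $h,j\ge1$,
$$\|\mathcal T_{jh}\|\le Cj^n\|\mathcal T_{(n+1)h}\|,\qquad\|\phi_{jh}(x_s)\|\le Cj^n\|\phi_{nh}(x_s)\|.\tag{5}$$
To see this, partition $\mathcal T_{jh}$ into blocks of $h$ time steps. The block on subdiagonal $i\ge1$ has entries $G(F^h)^{i-1}F^{h+k-k'-1}$, where $0\le k,k'<h$. By (F1) with $X=F^h$, it is a combination of the blocks on subdiagonals $1,\dots,n$, with total weight at most $Ci^{n-1}$. Those blocks and the diagonal block are submatrices of $\mathcal T_{(n+1)h}$. Summing over $i$ proves the first inequality. The same expansion proves the second.

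Suppose first that $m<(n+1)M$. The probing test did not fire, so $\|\mathcal T_{n+1}\|+\|\phi_n(x_s)\|\le Cr$. Apply (5) with $h=1$ and $j=N\le CM$.

Otherwise, let $h=\lfloor m/((n+1)M)\rfloor$ and $h'=(n+1)h$. The first $m$ steps contain $M$ consecutive blocks of length $h'$. On block $j$, the sequence $(Gx_{s+k})$ equals
$$\phi_{h'}(x_{s+jh'})+\mathcal T_{h'}w_{s+jh',h'}+\mathcal T_{h'}\varepsilon^{(j)},\tag{6}$$
where $\varepsilon^{(j)}$ is the corresponding part of $\varepsilon$.

By (4), the vector (6) has norm at most $\sqrt r$, and at most $64\beta r$ blocks have $\|\varepsilon^{(j)}\|>1/4$. Some other block satisfies the inequality of Lemma 7(d), which gives $\|\mathcal T_{h'}\|\le4\sqrt r$.

Now take the inner product of (6), for $j=0$, with $\phi_{h'}(x_s)$. By Lemma 7(c),
$$\|\phi_{h'}(x_s)\|\le\sqrt r+\|\mathcal T_{h'}\|\big(W+2\sqrt{\beta r}\big)\le r^C.$$
Apply (5) with $j=\lceil N/h\rceil\le CM$. ∎

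A state that is cheap under the current model could be expensive under the next one. The following lemma limits this effect. Its proof builds a route to the origin that all plausible models nearly agree on.

**Lemma 10** *For every $\Theta'\in\mathcal K_s$,*
$$\|x_{s+m}\|_{P(\Theta')}\le C\,\mathbb I_{\{m<\sigma\}}\Psi_s+\Gamma r^C.$$

**Proof** Write $P'=P(\Theta')$. Let $v$ be the sum of $\varepsilon$ and the sequence given by Lemma 7(b) for $h=m$, extended by zeros. Then $\|v\|\le r^C$.

Let $y,\zeta$ be the response of $\tilde\Theta$ to $v$ from $y_0=\mathbb I_{\{m<\sigma\}}x_s$. The difference $x_{s+m}-y_m=F^m(x_s-y_0)$ has $P$-norm at most one. By (F2), its $P'$-norm is at most $C\sqrt{\bar J}$. It remains to bound $\|y_m\|_{P'}$.

In terms of $\Theta'$, the same sequence satisfies
$$y_{k+1}=\Theta'\zeta_k+v'_k,\qquad v'_k=v_k+(\tilde\Theta-\Theta')\zeta_k.$$
Both models lie in $\mathcal K_s$, so $\|(\tilde\Theta-\Theta')\zeta_k\|\le4\sqrt\beta\,\|Gy_k\|$. Lemma 9 then gives $\sum_{k<N}\|v'_k\|^2\le r^C$.

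Let $\sum_{j=0}^nq_jz^{n-j}$ be the characteristic polynomial of $F^{m+1}$. Then $q_0=1$, and $\sum_j|q_j|\le2^n$ because $F$ is stable. Extend $\zeta$ and $v'$ by zero to negative times, and define
$$Z_k=(Y_k,U_k)=\sum_{j=0}^nq_j\,\zeta_{k-j(m+1)}.$$
We have $Y_m=y_m$. Since $y_{k+1}=Fy_k$ for $k\ge m$, the Cayley–Hamilton theorem gives $Z_k=0$ for $k\ge N-1$. By linearity,
$$Y_{k+1}=\Theta'Z_k+\sum_{j=0}^nq_jv'_{k-j(m+1)}+\sum_{j=1}^nq_j\,\mathbb I_{\{k+1=j(m+1)\}}\,y_0.$$
For $k\ge N-1$ the first sum vanishes, because every other term does. As a sequence in $k$, it therefore has norm at most $r^C$.

By (F4), $\|Z\|_c\le2^n(\|y_0\|_P+C\Gamma\|v\|)$. Applying (F5) to $\Theta'$ from time $m$ gives
$$\|y_m\|_{P'}\le2^n\big(\|y_0\|_P+\|y_0\|_{P'}\big)+\Gamma r^C.$$
Both norms of $y_0$ are at most $\mathbb I_{\{m<\sigma\}}\Psi_s$. ∎

### 4.5. Bounding $\Psi_t$

**Lemma 11** *If $\kappa$ is a large enough constant, then $D_t\le D$ and $\Psi_t+\|z_t\|\le\Gamma r^C$ for all $t\le T$.*

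**Proof** We use induction. For large $\kappa$ we have $D_0\le D$. Suppose that $D_t\le D$ for all $t\le t_1$, where $t_1\le T$, and consider the episodes up to time $t_1$.

In a probing episode, (F2) and (F3) give $\|u_t\|\le C(\Psi_s+\sqrt{\bar J})$, and we apply (3) at most $n$ times. In a feedback episode, Lemma 10 bounds $\Psi_t$. With $\Theta'=\tilde\Theta$ it also bounds $\|u_t\|$, and (3) covers the final transition. In both cases,
$$\Psi_t+\|z_t\|\le C\Psi_s+\Gamma r^C\ \text{ during the episode},\qquad\Psi_{s'}\le C\Psi_s+\Gamma r^C,$$
where $s'$ is the next start time. If the episode ends by rule (ii), its last index satisfies $m\ge\sigma$. Then $\Psi_{s'}\le\Gamma r^C$, whatever the value of $\Psi_s$.

By Lemma 8 and rule (i), every other completed episode has $D_{s'}\ge D_s+\sqrt{D_s}$. This implies $\sqrt{D_{s'}}\ge\sqrt{D_s}+1/3$. So at most $3\sqrt D$ such episodes end by time $t_1$. Since $\Psi_0=0$ and $C^{3\sqrt D}=r^{3\log C}$, we obtain $\Psi_t+\|z_t\|\le\Gamma r^C$ for all $t\le t_1$.

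Finally, $\log\Gamma\le C\ell$. Hence
$$D_{t_1+1}\le D_\circ+\log(T/\delta)+(n+d)\log\big(1+(T+1)\Gamma^2r^{C}\big)\le C\big(\ell+\sqrt{\kappa\ell}\big).$$
This is at most $\kappa\ell$ for large $\kappa$, which completes the induction. ∎

### 4.6. Putting Everything Together

**Proof of Theorem 3** Fix $\kappa$ as in Lemma 11. Every completed episode at least doubles $\det V_t$, so there are at most $C\ell$ episodes. By Lemma 11, a probing episode costs at most $\Gamma^2r^C$. The same bound holds for the last step of a feedback episode.

Consider a feedback episode whose last time, up to $T$, is $s+m$. Its first $m$ state-input pairs are the sum of three sequences: the unforced response from $x_s$, the response $\zeta^w$ to the noise, and the response to $\varepsilon$.

By (F3) and Lemma 11, $\sigma\le C\tau\ell$, so $\sigma\bar J\le C\Gamma^2$. Using Lemma 7(e), (F4) and (4), the first $\min\{m,\sigma\}$ steps cost at most
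$$3\Big(\Psi_s^2+\sigma\bar J+C\ell\Gamma\sqrt{\sigma\bar J}+C\Gamma^2\beta r\Big)\le\Gamma^2r^C.$$

If $m>\sigma$, rule (ii) implies $\det V_{s+m}\le2\det V_s$. The argument for (4) then gives $\|\varepsilon\|^2\le4\beta\le C\ell$. From time $\sigma$ on, the unforced response costs at most one. Restricting $\zeta^w$ to its first $m$ steps, we find that the steps $\sigma\le k<m$ cost at most
$$\big(1+\|\zeta^w\|_c+C\Gamma\sqrt\ell\big)^2\le mJ(\tilde\Theta)+C\ell\Gamma\sqrt{m\bar J}+C\ell^2\Gamma^2.$$

Optimism gives $J(\tilde\Theta)\le J_*+T^{-1/2}$. Summing over the episodes and using the Cauchy–Schwarz inequality,
$$R(T)\le2\sqrt T+C\ell^{3/2}\Gamma\sqrt{\bar JT}+\Gamma^2r^C.$$
Substitute $\Gamma^2=\tau\bar J\ell$ and $r=e^{\sqrt{\kappa\ell}}$. ∎

**Proof of Corollary 4** For the upper bound, use Theorem 3 with $\delta=1/4$. Here $\tau\le1/(1-\rho_0)$ and $\bar J\le2J_*$.

For the lower bound, use Theorem 2 with $a=2$, $p=1/4$ and $\Lambda=\frac12\log(J_{\max}/C_{n,2})$. If $d>1$, append zero columns to $B$; the extra inputs can only add cost. By (1), these systems lie in $\mathcal S$ and have $J_*\le J_{\max}$. For large $J_{\max}$,
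$$\log g^2=\sqrt{n\Lambda\log2}\ge\tfrac12\sqrt{n\log J_{\max}}.$$
In particular, $2\Lambda\le T\le g^2$, so Theorem 2 applies and gives the claim. ∎

## References

Y. Abbasi-Yadkori and Cs. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. In *COLT*, 2011.

M. Abeille and A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. In *ICML*, 2020.

B. D. O. Anderson and J. B. Moore. *Optimal Control: Linear Quadratic Methods*. Prentice-Hall, 1990.

D. P. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 2nd edition, 2001.

M. C. Campi and P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM Journal on Control and Optimization*, 1998.

J. Carruth. A bounded regret strategy for linear dynamics with unknown control. arXiv preprint, 2023.

A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. In *ICML*, 2020.

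X. Chen and E. Hazan. Black-box control for linear dynamical systems. In *COLT*, 2021.

A. Cohen, T. Koren, and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. In *ICML*, 2019.

M. K. S. Faradonbeh, A. Tewari, and G. Michailidis. Optimism-based adaptive regulation of linear-quadratic systems. *IEEE Transactions on Automatic Control*, 2021.

M.-Y. Kao, J. H. Reif, and S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. *Information and Computation*, 1996.

S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar. Reinforcement learning with fast stabilization in linear dynamical systems. In *AISTATS*, 2022.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. In *NeurIPS*, 2019.

R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 1983.

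M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. In *COLT*, 2018.

A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. In *COLT*, 2022.

I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## Appendix A. Proof of Lemma 7

The confidence sets fail with probability at most $\delta/4$. Apart from them, there are at most $20T^2$ statements, indexed by $t$ or by $(s,h)$. We make each fail with probability at most $\delta/(40T^2)$. The event that a feedback episode starts at $s$, and the model of that episode, are $\mathcal F_s$-measurable.

By Hölder's inequality, $\langle\psi,w_{t+1}\rangle$ is conditionally $L\|\psi\|_1$-sub-Gaussian. Hence, for an $\mathcal F_t$-measurable unit vector $\psi\in\mathbb R^{nh}$, the variable $\langle\psi,w_{t,h}\rangle$ is conditionally $L\sqrt n$-sub-Gaussian. By A1 it has conditional mean zero and variance one.

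*Parts (a)–(c).* With the required probability, the projection of $w_{t,h}$ onto a given $\mathcal F_t$-measurable subspace of dimension at most $n$ has norm at most $W$. Taking $h=1$ proves (a). For (b), project onto the row space of $(F^{h-1},\dots,F,I)$. For (c), project onto the span of $\mathcal T_h^\top\phi_h(x_s)$.

*Part (d).* We may assume $\mathcal T_h\ne0$. Pair the vector in (d) with a top left singular vector of $\mathcal T_h$, and divide by $\|\mathcal T_h\|$. The result has the form $Y=\mu+\langle\psi,w_{s+jh,h}\rangle$, where $\mu$ and the unit vector $\psi$ are $\mathcal F_{s+jh}$-measurable.

Conditionally on $\mathcal F_{s+jh}$, we have $\mathbb EY^2=1+\mu^2$ and $\mathbb EY^4\le C(1+\mu^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge1/2$ with conditional probability at least some $p_0=p_0(n,L)>0$. By Azuma's inequality, at least $p_0M/2$ blocks succeed, except with probability $e^{-p_0^2M/8}$. A large constant in the definition of $M$ gives (d).

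*Part (e).* In view of (a), we may restrict to the $\mathcal F_s$-measurable event $J(\tilde\Theta)\le\bar J$. For the response $y,\zeta$ to the noise, the Riccati equation gives
$$\|(\zeta_k)_{k<h}\|_c^2=hJ(\tilde\Theta)-\|y_h\|_P^2+2\sum_{k<h}\langle PFy_k,w_{s+k+1}\rangle+\sum_{k<h}\big(\|w_{s+k+1}\|_P^2-\operatorname{trace}P\big).$$
By (b) and (F4), $\|PFy_k\|\le C\sqrt{\bar J}\,\Gamma W$. Stop the first sum when this predictable bound fails. The stopped sum is sub-Gaussian, and is at most $C\ell\Gamma\sqrt{h\bar J}$ with the required probability.

The second sum has conditionally centered, sub-exponential increments of scale $C\bar J$. Bernstein's inequality for martingales bounds it by $C\bar J(\sqrt{h\ell}+\ell)\le C\ell\Gamma\sqrt{h\bar J}$. ∎

## Appendix B. Facts about linear systems

**Proof of (F1).** Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $X$. By Newton interpolation, the remainder of $z^k$ modulo the characteristic polynomial is
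$$\sum_{i<n}\gamma_i\prod_{j=1}^{i}(z-\mu_j),$$
where $\gamma_i$ is the sum of all monomials of degree $k-i$ in $\mu_1,\dots,\mu_{i+1}$. Thus $|\gamma_i|\le\binom ki\varrho^{k-i}$. The coefficients of the product have absolute sum at most $2^i$. Evaluate at $X$.

**Proof of (F2).** The last two inequalities follow from $Q+K^\top RK\preceq P\preceq\bar JI$.

For the first, let $z^n+\alpha_1z^{n-1}+\dots+\alpha_n$ be the characteristic polynomial of $A$. By the Cayley–Hamilton theorem, the inputs $\alpha_1u,\dots,\alpha_nu$ steer the state $Bu$ to zero. Since $\|\Theta\|_F\le S$, this costs at most $C\|u\|^2$. Hence $\|Bu\|_P\le C\|u\|$. Now write $Ax+Bu=Fx+B(u-Kx)$ and use $\|Fx\|_P\le\|x\|_P$.

**Proof of (F3) and of $\tau\le C\bar J$.** We have
$$F^\top PF\preceq P-Q\preceq\big(1-\lambda_{\min}(Q)/\bar J\big)P.$$
This gives $\|F^kx\|_P\le\|x\|_P$ and $\tau\le C\bar J$. Applying (F1) with $\varrho=1-1/\tau$ gives $\|F^kx\|_P\le C(k+1)^{n-1}e^{-k/\tau}\|x\|_P$, which implies the remaining bound.

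**Proof of (F4).** Let $\Phi_k=(Q+K^\top RK)^{1/2}F^k$. Then $\sum_k\|\Phi_k\|_F^2\le\bar J$. By (F3) and $\tau\le C\bar J$, there is $k_0\le C\tau\ell$ with $\sum_{k\ge k_0}\|\Phi_k\|\le1$. So
$$\sum_k\|\Phi_k\|\le\sqrt{k_0\bar J}+1\le C\Gamma,$$
and Young's convolution inequality bounds $\|\zeta\|_c$. If $v$ is set to zero from time $k$ on, then $\|y_k\|_P^2$ is the cost of the remaining response. This proves the second bound.

**Proof of (F5).** Subtract from $Z$ the response to $v+o$. What remains is a noiseless trajectory from $Y_0$, so its cost is at least $\|Y_0\|_P^2$. The response to the single impulse $o_k$ costs $\|o_k\|_P^2$. Apply (F4) and the triangle inequality.

**Proof of (1).** Dividing the first coordinate by $b$ turns $\Theta_b$ into the controllable pair $\Theta_1$. So every unit vector can be steered to zero in $n$ steps, with states and inputs of size $O(1/b)$. This gives the upper bound on $J(\Theta_b)$.

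A noiseless trajectory of finite cost from $\mathbf e_1$ must satisfy $1+b\sum_{t\ge0}a^{-t-1}x^{(2)}_t=0$. By the Cauchy–Schwarz inequality, its cost is at least $(a^2-1)/b^2\ge3/b^2$.

Finally, let $\chi_A,\chi_F$ be the characteristic polynomials of $A,F$, and let $f(z)=(zI-A)^{-1}B$. For one input and identity costs, the return difference identity (Anderson and Moore, 1990) states that
$$(1+B^\top PB)\,\chi_F(z)\chi_F(1/z)=\chi_A(z)\chi_A(1/z)\big(1+f(1/z)^\top f(z)\big).$$
For $\Theta_b$, the right side equals $n(z-a)(1/z-a)+b^2$. A nonzero eigenvalue $z$ of $F$ therefore satisfies $z+1/z=a+1/a+b^2/(na)$. Since $|z|<1$, it lies in $(0,1/a)$. ∎
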